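\documentclass[a4paper]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\abs}[1]{\vert#1\vert}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Exceedance Counts and Pareto Factors]{Exceedance Counts with Different Margins: The Number of Pareto Factors Needed in High Dimensions}
\author{Claude}
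\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random vector in $\R^d$ whose copula is attracted by a multivariate extreme value distribution and whose marginal tail ratios converge. We determine how many independent Pareto factors a linear model needs, in the worst case, for its copula to reproduce the asymptotic conditional distribution of exceedance counts within $\eps$, for all such margins at once. For small $\eps$ and $d\ge\eps^{-4}$ the answer is of order $d/\eps^2$ in Kolmogorov distance and of order $d\log d/\eps^2$ in total variation. The logarithm is caused by different margins: if only subsystems with equal margins have to be matched, the order is $d/\eps^2$ in both distances. The upper bounds follow from a reduction theorem for the distribution of the set of exceeding components, which requires no convexity. It shows, for example, that $O(d/\eps^2)$ factors reproduce, in Kolmogorov distance, the limiting conditional loss distributions of all portfolios with nonnegative exposures. For the extended fragility index of order $m\ge2$, in contrast, no fixed number of factors gives an error below $1/4$ for all copulas and margins, already in dimension $m+2$.
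\end{abstract}
\maketitle

\section{Introduction}

Let $X=(X_1,\dots,X_d)$ have marginal distribution functions $F_1,\dots,F_d$, and write $[d]=\set{1,\dots,d}$. A threshold $s$ defines the \emph{exceedance set} $S_s=\set{i:X_i>s}$ and the exceedance count $N_s=\abs{S_s}$. \citet{GHV} proposed the limit of $E(N_s\mid N_s>0)$ for increasing $s$, the \emph{fragility index} (FI), as a measure of systemic risk. The limit law of $N_s$ given $N_s>0$ is the \emph{asymptotic conditional distribution of exceedance counts} (ACDEC).

\citet{FT} proved that both limits exist under two assumptions, which we keep throughout. First, the copula of $X$ is in the domain of attraction of an extreme value distribution $\exp(-\norm{x}_D)$, $x\le0$. The \emph{$D$-norm} in this formula has the form $\norm x_D=E(\max_i\abs{x_i}Z_i)$, where the \emph{generator} $Z$ is bounded and nonnegative with $E(Z_i)=1$. Second, for some index $\kappa$,
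\begin{equation}\label{eq:C}\tag{C}
\frac{1-F_i(s)}{1-F_\kappa(s)}\to\gamma_i\in[0,\infty),\qquad i\in[d],
\end{equation}
as $s$ increases to the upper endpoint of $F_\kappa$. They obtain $FI=\norm\gamma_1/\norm\gamma_D$, and they express the ACDEC through alternating sums of $2^d-1$ values of the $D$-norm.

In their weighted Pareto model everything is much simpler. There $X_i=\sum_{j\le n}\lambda_{ij}Y_j$, with independent Pareto variables $Y_j$ of index $\alpha$ and weights $\lambda_{ij}\ge0$ satisfying $\sum_j\lambda_{ij}^\alpha=1$. With $z_{ij}=\lambda_{ij}^\alpha$ the $D$-norm is
\begin{equation}\label{eq:factor}
\norm x_D=\sum_{j=1}^n\max_{i\le d}\abs{x_i}z_{ij},\qquad z_{ij}\ge0,\quad\sum_{j=1}^nz_{ij}=1;
\end{equation}
see \citet[Example 3.2]{FT}. We call \eqref{eq:factor} an \emph{$n$-factor $D$-norm}. These are also the $D$-norms of max-linear models. They are dense among all $D$-norms \citep{FMN,CT} and serve as statistical models of tail dependence \citep{BB}. Density does not tell us, however, whether the fragility of a large system can be explained by a moderate number of factors.

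In this paper we determine that number. Given a $D$-norm, we look for a single $n$-factor $D$-norm that yields the same ACDEC, up to $\eps$, for every $\gamma$. We also consider the weaker task of matching only the vectors $\gamma\in\set{0,1}^d$, that is, all subsystems with equal margins. For small $\eps$ and $d\ge\eps^{-4}$, the worst-case number of factors is as follows, up to absolute constants.
\[
\begin{array}{l|cc}
&\text{Kolmogorov distance}&\text{total variation}\\\hline
\text{subsystems with equal margins}&d/\eps^2&d/\eps^2\\
\text{different margins}&d/\eps^2&d\log d/\eps^2
\end{array}
\]
The lower bounds hold against all factor models, with arbitrary nonnegative weights.

The closest earlier results come from the theory of sparsification. \citet{JLLS} approximate any sum of seminorms on $\R^d$, with relative error $\eps$, by $d/\eps^2$ of its terms, up to logarithmic factors. \citet{RR26} obtain $O(d/\eps^2)$ terms for sums of absolute values of linear forms. For sums of submodular functions see \citet{Bao}. The seminorm theorem covers the FI. It also covers the truncated mean $E(\min(N_s,k)\mid N_s>0)$, but this determines the probability of at least $k$ exceedances only up to an error of order $k\eps$. The functionals behind that probability are order statistics, which are not convex. For arbitrary predicates on uniform hypergraphs of fixed rank, \citet{PZ} construct additive sparsifiers of size $O(d\eps^{-2}\log(1/\eps))$. This is related to the case of equal margins and bounded counts. In our problem the counts are unbounded and the margins vary continuously.

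In Section \ref{sec:sets} we prove a reduction theorem for general classes of events concerning $S_s$. The main idea is to read the dual solution of a linear program as the intensity of a Poisson process, whose relevant features are described by its two largest values in each coordinate. The theorem is an existence result, and we claim no efficient algorithm.

The table above is established in Section \ref{sec:acdec}. The logarithm turns out to be necessary already for the single event that $N_s$ is odd. In Section \ref{sec:fi} we show that $\log d$ can be replaced by a logarithm of the largest FI of the system, and we treat portfolio losses. Section \ref{sec:efi} shows that no comparable reduction exists for the extended FI, which conditions on at least $m\ge2$ exceedances. Exceedance clusters are considered in Section \ref{sec:clusters}.

\section{Exceedance Sets}\label{sec:sets}

Products and inequalities of vectors are componentwise, $1_K$ is the indicator vector of $K\subset[d]$, and $C$ denotes absolute constants that may change from line to line.

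An \emph{event} is a subset $A$ of the family $\Omega$ of all nonempty subsets of $[d]$. It is \emph{increasing} if it contains all supersets of its members. For $y\in[0,\infty)^d$ put
\[
S(y,t):=\set{i:y_i>t},\qquad I_A(y):=\int_0^\infty1(S(y,t)\in A)\,dt.
\]
The function $I_A$ is positively homogeneous, $I_\Omega(y)=\norm y_\infty$, and $\abs{I_A(y)-I_A(y')}\le\norm{y-y'}_1$. For $\gamma\ge0$, $\gamma\ne0$, define
\[
a(A;\gamma):=E(I_A(\gamma Z)),\qquad p(A;\gamma):=\frac{a(A;\gamma)}{\norm\gamma_D}.
\]
For the norm \eqref{eq:factor}, with \emph{factors} $z_j=(z_{ij})_{i\le d}$, we have $a(A;\gamma)=\sum_jI_A(\gamma z_j)$. Quantities belonging to an approximating norm will carry a tilde.

\begin{lem}\label{lem:limit}
The numbers $a(A;\gamma)$ do not depend on the choice of the generator. Under \eqref{eq:C} we have $P(S_s\in A\mid N_s>0)\to p(A;\gamma)$ for every event $A$.
\end{lem}

\begin{proof}
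The measure $a(\cdot\,;\gamma)$ gives mass $\norm{\gamma1_K}_D$ to $\set{S:S\cap K\ne\emptyset}$. By \citet[Corollary 2.2]{FT}, this is the limit of $P(S_s\cap K\neq\emptyset)/(1-F_\kappa(s))$. By M\"obius inversion, a measure on $\Omega$ is a linear function of its values on these events.
\end{proof}

Up to a scalar factor, which does not affect $p$, every $\gamma\ge0$ with $\gamma\ne0$ arises from suitable margins.

An $n$-factor model charges at most $nd$ sets, so an approximation of all events needs exponentially many factors in general. We therefore restrict the class of events. A class $\cA$ \emph{shatters} a family of sets if every subfamily is its intersection with some $A\in\cA$. We say that $\cA$ has \emph{local dimension at most $v$}, for an integer $v\ge1$, if for every $B\subset[d]$ it shatters no family of more than $v\abs B$ subsets of $B$.

For $\cH\subset\R^n$ put $\Rad(\cH):=E\sup_{h\in\cH}\abs{\ip\chi h}$, where $\chi$ is uniform on $\set{-1,1}^n$. We use two classical facts about a class of VC dimension at most $V\ge1$; see \citet[Section 8.3]{Ver}. It has at most $(ek/V)^V$ traces on $k\ge V$ points (Sauer's lemma), and its indicator vectors on $n$ points satisfy $\Rad\le C\sqrt{Vn}$ (Dudley's bound). Lower orthants in $\R^d$ have VC dimension $d$, and halfspaces have VC dimension $d+1$.

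For the next three lemmas we fix vectors $z_1,\dots,z_n\ge0$, a class $\cA$ of local dimension at most $v$ that contains $\emptyset$ and $\Omega$, and a set $\Gamma\subset[0,\infty)^d$ closed under multiplication by positive numbers. A vector $y$ is \emph{$\delta$-stable for $A$} if $1(S\in A)$ is the same for all $S$ with $S(y,1+\delta)\subset S\subset S(y,1)$. We assume that there is $L\ge1$ such that
\begin{equation}\label{eq:S}\tag{S}
\sum_{j=1}^n\int_0^\infty1(\gamma z_j/t\text{ is not $\delta$-stable for }A)\,dt\le L\delta\sum_{j=1}^n\norm{\gamma z_j}_\infty
\end{equation}
for all $\gamma\in\Gamma$, $A\in\cA$ and $\delta\in(0,1)$. Put $V:=d(v+\log(2L))$.

A \emph{configuration} $\omega$ is a finite list of pairs $(x,A)\in[0,\infty)^d\times\cA$. A pair \emph{hits} the index $j$ if $S(xz_j,1)\ne\emptyset$. Put $H_j(\omega)=1$ if exactly one pair hits $j$ and this pair satisfies $S(xz_j,1)\in A$. Put $H_j(\omega)=0$ otherwise. The index $j$ is \emph{$\delta$-regular} for $\omega$ if, for every pair $(x,A)$ in $\omega$, we have $\norm{xz_j}_\infty\le1/\delta$ and $xz_j$ is $\delta$-stable for both $A$ and $\Omega$.

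The bound in the following lemma does not depend on the length of the list.

\begin{lem}\label{lem:patterns}
Let $\delta\in(0,1)$, $k\ge V$ and $j_1,\dots,j_k\in[n]$. There is a set of at most
\[
(ek/V)^{3V}(2/\delta^2)^{2d}
\]
vectors in $\set{0,1}^k$ such that, for each configuration $\omega$, one of them agrees with $(H_{j_r}(\omega))_{r\le k}$ at all $r$ for which $j_r$ is $\delta$-regular.
\end{lem}

\begin{proof}
We describe such a vector by four successive choices.

First we choose the set $J$ of all $r$ such that $\norm{xz_{j_r}}_\infty\le1/\delta$ for every $x$ in $\omega$. It contains the regular places. It is cut out by a lower orthant, so there are at most $(ek/d)^d$ possibilities. Outside $J$ we use the entry $0$.

Put $z_i^*:=\max_{r\in J}z_{ij_r}$, with $\max\emptyset=0$. In every pair of $\omega$, round $x_i$ down to a multiple $\bar x_i$ of $\delta/z_i^*$, where $\bar x_i:=0$ if $z_i^*=0$. Call the new configuration $\bar\omega$. For $r\in J$,
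\[
S(xz_{j_r},1+\delta)\subset S(\bar xz_{j_r},1)\subset S(xz_{j_r},1).
\]
Hence $H_{j_r}(\bar\omega)=H_{j_r}(\omega)$ at the regular places, and it suffices to describe $H_{j_r}(\bar\omega)$ for $r\in J$.

Second, we choose for each $i$ the largest value $\eta_i$ and the second largest value $\eta_i'$ of $\bar x_i$ in $\bar\omega$. Values are counted with multiplicity, and missing values are $0$. Since $x_iz_i^*\le1/\delta$, there are at most $(2/\delta^2)^{2d}$ possibilities. This determines
\[
T_r:=S(\eta z_{j_r},1),\qquad J':=\set{r\in J:T_r\ne\emptyset,\ S(\eta'z_{j_r},1)=\emptyset}.
\]
For $r\in J\setminus J'$ either no pair or at least two pairs hit $j_r$, so the entry is $0$. Assign to each coordinate $i$ an \emph{owner}, namely a pair that attains $\eta_i$. For $r\in J'$ the pairs hitting $j_r$ are precisely the owners of the elements of $T_r$. Thus the entry is $1$ if and only if all elements of $T_r$ have the same owner and $T_r$ belongs to the event of this owner.

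Third, consider the hypergraph on $[d]$ formed by those $T_r$, $r\in J'$, that have a single owner. We choose its partition into connected components. This partition is generated by at most $d$ of the sets $T_r$, so there are at most $(ek/d)^d$ possibilities. The owner is constant on each component. Therefore $T_r$, $r\in J'$, has a single owner if and only if it lies within one component.

Fourth, we choose for each component $B$ the trace of its owner's event on the sets $T_r\subset B$. The class of all combinations of such traces has VC dimension at most $\sum_Bv\abs B=vd$. This leaves at most $(ek/(vd))^{vd}$ possibilities.

The assertion follows because $u\mapsto(ek/u)^u$ increases on $(0,k]$.
\end{proof}

Given a finite family $(\gamma^l,A_l)\in\Gamma\times\cA$, put $G_j:=\sum_l\norm{\gamma^lz_j}_\infty$. Let $\cH$ be the set of all vectors
\begin{equation}\label{eq:H}
h=\Big(e^{-G_j}\sum_lI_{A_l}(\gamma^lz_j)\Big)_{j\le n}
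\end{equation}
that arise from families with $\sum_jG_j\le n$.

\begin{lem}\label{lem:rad}
We have $\Rad(\cH)\le C\sqrt{Vn}$.
\end{lem}

\begin{proof}
We first write $h$ as an expectation, using the Poisson construction that underlies the representation of max-stable laws by \citet{dH}. Choose $T>\max_{l,j}\norm{\gamma^lz_j}_\infty$. For each $l$ take an independent Poisson process of unit rate on $(0,T)$. Let $\omega$ consist of the pairs $(\gamma^l/t,A_l)$, where $t$ runs through the points of the $l$-th process. The pairs hitting $j$ have total intensity $G_j$. Those with $S(xz_j,1)\in A$ have total intensity $\sum_lI_{A_l}(\gamma^lz_j)$. Consequently,
\[
h=E(H(\omega)),\qquad H:=(H_1,\dots,H_n).
\]
By \eqref{eq:S}, the expected number of indices that are not $\delta$-regular is at most $(\delta+2L\delta)\sum_jG_j\le3L\delta n$.

Let $\tau\in(0,1)$ and $\delta:=\tau^2/(3L)$. Call a configuration \emph{$\tau$-typical} if at most $\tau n$ indices fail to be $\delta$-regular. By Markov's inequality, the random $\omega$ is $\tau$-typical with probability at least $1-\tau$.

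Next we use the extraction argument of \citet{Dud}. Among all $\tau$-typical configurations choose a maximal family whose vectors $H$ have pairwise Hamming distances above $3\tau n$. Let $M$ be its size. Any two members differ at more than $\tau n$ indices that are regular for both. Draw $k:=\lceil V+2\tau^{-1}\log M\rceil$ indices independently and uniformly. Since $\binom M2e^{-\tau k}<1$, some outcome contains such an index for every two members. Lemma \ref{lem:patterns} then gives
\[
\log M\le3V\log(ek/V)+2d\log(18L^2/\tau^4).
\]
Thus $u:=V^{-1}\log M$ satisfies $u\le3\log(1+u)+C\log(2/\tau)$, and so $\log M\le CV\log(2/\tau)$.

For $r\ge1$ let $\cN_r$ consist of $0$ and the vectors $H$ of this family for $\tau=4^{-r}$. Put $\cN_0:=\set0$. These sets do not depend on $h$. Let $\pi_r$ be a point of $\cN_r$ nearest to $H(\omega)$. By maximality, $E\norm{\pi_r-H(\omega)}_2^2\le4\cdot4^{-r}n$. Hence
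\[
h=\sum_{r\ge1}E(\pi_r-\pi_{r-1}),\qquad E\norm{\pi_r-\pi_{r-1}}_2\le6\cdot2^{-r}\sqrt n.
\]
Let $W_r$ be the maximum of $\abs{\ip\chi x}/\norm x_2$ over the nonzero $x\in\cN_r-\cN_{r-1}$. Then $\abs{\ip\chi h}\le6\sqrt n\sum_r2^{-r}W_r$ for all $h\in\cH$. The maximal inequality for subgaussian variables gives $E(W_r)\le C\sqrt{Vr}$, which completes the proof.
\end{proof}

The next lemma removes a fixed fraction of the factors and preserves the margins exactly. It is a partial colouring lemma in the sense of discrepancy theory. The use of such lemmas for iterated reweighting follows \citet{RR20,RR26}; see \citet{Fri} for exact linear constraints in the spectral setting. Finding a partial colouring by maximizing a random linear form is an idea of \citet{ES}.

\begin{lem}\label{lem:step}
There are absolute constants $c_0,C_0>0$ with the following property. If $\eps_n:=C_0\sqrt{V/n}\le1$, then some $y\in[-1,1]^n$ has at least $c_0n/2$ entries equal to $-1$ and satisfies
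\begin{equation}\label{eq:step}
\sum_jy_jz_j=0,\qquad\Big|\sum_jy_jI_A(\gamma z_j)\Big|\le\eps_n\sum_j\norm{\gamma z_j}_\infty,\quad\gamma\in\Gamma,\ A\in\cA.
\end{equation}
\end{lem}

\begin{proof}
Fix $c_0\le1/20$ so small that $(e/(2c_0))^{2c_0}<e^{1/128}$, and put $b:=1+1/c_0$. Let $\cB$ be the set of vectors
\[
\big(1(\ip u{z_j}>1,\ \norm{xz_j}_\infty\le1)\big)_{j\le n},\qquad u\in\R^d,\ x\ge0.
\]
Intersections of a halfspace and a lower orthant have VC dimension at most $Cd$. By Dudley's bound and Lemma \ref{lem:rad}, we can choose $C_0$ such that
\[
\cK:=\cH-\cH+b(\conv\cB-\conv\cB)
\]
satisfies $\Rad(\cK)\le\eps_nn/8$. For $J\subset[n]$ define
\[
\Phi_J(\chi):=\sup\Big\{\sum_{j\in J}\chi_jh_j:\ h\in\cK,\ \abs{h_j}\le\eps_n\text{ for all }j\in J\Big\}.
\]
Jensen's inequality gives $E(\Phi_J)\le\Rad(\cK)$. Changing one sign changes $\Phi_J$ by at most $2\eps_n$. The bounded differences inequality \citep{McD} therefore yields $P(\Phi_J\ge\eps_nn/4)\le e^{-n/128}$. At most $(e/(2c_0))^{2c_0n}$ sets $J$ have $\abs J\ge(1-2c_0)n$. So we can fix a sign vector $\chi$ with
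\begin{equation}\label{eq:chi}
\Phi_J(\chi)<\eps_nn/4\qquad\text{whenever }\abs J\ge(1-2c_0)n.
\end{equation}

It suffices to find a solution of \eqref{eq:step} in the cube with at least $c_0n$ entries of modulus $1$, since we may replace $y$ by $-y$. The points of the cube with that many such entries form a compact set. We may therefore restrict \eqref{eq:step} to finitely many pairs $(\gamma,A)$. Write the resulting inequalities as
\[
\sigma_l\sum_jy_jI_{A_l}(\gamma^lz_j)\le\eps_n\sum_j\norm{\gamma^lz_j}_\infty,\qquad\sigma_l\in\set{-1,1}.
\]
Let $y$ maximize $\eps_n\ip\chi y$ over $[-1,1]^n$ subject to these inequalities and to $\sum_jy_jz_j=0$. Linear programming duality provides $\lambda_l\ge0$, $u\in\R^d$ and $\mu\in\R^n$ such that $\mu_j=0$ whenever $\abs{y_j}<1$, and
\begin{gather*}
\eps_n\chi_j=\sum_l\lambda_l\sigma_lI_{A_l}(\gamma^lz_j)+\ip u{z_j}+\mu_j,\\
\eps_n\sum_{l,j}\lambda_l\norm{\gamma^lz_j}_\infty+\norm\mu_1=\eps_n\ip\chi y\le\eps_nn.
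\end{gather*}
Discard the $l$ with $\lambda_l=0$ and absorb the other $\lambda_l$ into $\gamma^l$. Then $\sum_jG_j\le n$. Put $g_j:=\sum_l\sigma_lI_{A_l}(\gamma^lz_j)$, so that $\abs{g_j}\le G_j$. Replacing the events of either sign by the empty event in \eqref{eq:H} shows that $(e^{-G_j}g_j)_j\in\cH-\cH$.

Suppose that fewer than $c_0n$ entries of $y$ have modulus $1$. Then
\[
J:=\set{j:\abs{y_j}<1,\ G_j\le1/c_0}
\]
has at least $(1-2c_0)n$ elements. For $j\in J$ we have $\eps_n\chi_j=g_j+\ip u{z_j}$, and hence $\abs{\ip u{z_j}}\le b$.

Let $\eta$ be the componentwise maximum of the vectors in the Poisson configuration from the proof of Lemma \ref{lem:rad}. Then $P(\norm{\eta z_j}_\infty\le1)=e^{-G_j}$. With an independent $U$, uniform on $(0,b)$, we get for $j\in J$
\[
e^{-G_j}\ip u{z_j}=bE\Big(\big(1(\ip u{z_j}>U)-1(\ip{-u}{z_j}>U)\big)1(\norm{\eta z_j}_\infty\le1)\Big).
\]
The right-hand side defines a vector in $b(\conv\cB-\conv\cB)$. Thus some $h\in\cK$ has $h_j=\eps_n\chi_je^{-G_j}$ for all $j\in J$. By Jensen's inequality and $\abs J\ge0.9n$,
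\[
\Phi_J(\chi)\ge\eps_n\sum_{j\in J}e^{-G_j}\ge\eps_n\abs Je^{-n/\abs J}>\eps_nn/4.
\]
This contradicts \eqref{eq:chi}.
\end{proof}

We can now prove the reduction theorem. Denote by
\[
FI^*:=\sup_{\gamma\ge0,\,\gamma\neq0}\frac{\norm\gamma_1}{\norm\gamma_D}\in[1,d]
\]
the largest fragility index that a $D$-norm produces under any margins.

\begin{thm}[Factor reduction]\label{th:reduction}
Let $\norm\cdot_D$ be a $D$-norm on $\R^d$, let $\eps\in(0,1)$, and let $\cA$ have local dimension at most $v$. In each of the following cases there is an $n$-factor $D$-norm with
\[
\big|\norm\gamma_{\tilde D}-\norm\gamma_D\big|\le\eps\norm\gamma_D\qquad\text{and}\qquad\max_{A\in\cA}\abs{\tilde p(A;\gamma)-p(A;\gamma)}\le\eps:
\]
\begin{itemize}
\item[(i)] for all nonzero $\gamma\ge0$, with $n\le Cvd/\eps^2$, if the events in $\cA$ are increasing;
\item[(ii)] for all nonzero $\gamma\in\set{0,1}^d$, with $n\le Cvd/\eps^2$;
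\item[(iii)] for all nonzero $\gamma\ge0$, with $n\le Cd(v+\log(2FI^*))/\eps^2$.
\end{itemize}
\end{thm}

\begin{proof}
Adding $\emptyset$ and $\Omega$ to $\cA$ increases $v$ by at most $2$. Let $\Gamma$ consist of the positive multiples of the vectors $\gamma$ in question. It suffices to achieve
\begin{equation}\label{eq:goal}
\abs{\tilde a(A;\gamma)-a(A;\gamma)}\le\tfrac\eps2\norm\gamma_D,\qquad A\in\cA,\ \gamma\in\Gamma,
\end{equation}
because $a(\Omega;\gamma)=\norm\gamma_D$ and $0\le\tilde p\le1$.

We start with a finite but possibly large model. In cases (i) and (iii), replace $Z$ by its conditional expectation $Z'$ given a finite partition so fine that $\norm{Z-Z'}_\infty\le\eps/(4d)$. This changes $a(A;\gamma)$ by at most $\eps\norm\gamma_1/(4d)\le\eps\norm\gamma_D/4$. The values of $Z'$, multiplied by their probabilities, are the initial factors. In case (ii) take the factors $a(\set S;1_{[d]})1_S$, $S\in\Omega$. They sum to $1_{[d]}$ and reproduce $a(A;1_K)$ exactly.

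Next we check \eqref{eq:S} for every reweighting of these factors that sums to $1_{[d]}$ and satisfies \eqref{eq:goal}. If $A$ is increasing, then $y/t$ can be unstable only for $I_A(y)/(1+\delta)\le t\le I_A(y)$. Thus $L=1$ works in case (i). For arbitrary $A$, instability requires $t<y_i\le(1+\delta)t$ for some $i$. For given $i$, these $t$ form an interval of length at most $\delta y_i$. In case (ii) all nonzero entries of $\gamma z_j$ coincide, so again $L=1$ works. In case (iii) the left-hand side of \eqref{eq:S} is at most
\[
\delta\sum_j\norm{\gamma z_j}_1=\delta\norm\gamma_1\le\delta FI^*\norm\gamma_D\le2\delta FI^*\sum_j\norm{\gamma z_j}_\infty,
\]
and we take $L=2FI^*$.

As long as the number $n$ of factors exceeds $C_1V/\eps^2$, apply Lemma \ref{lem:step}, replace $z_j$ by $(1+y_j)z_j$, and delete the zero vectors. The sum of the factors stays the same, and their number is multiplied by at most $1-c_0/2$. The values $\eps_n$ of successive steps thus increase geometrically, and all are at most $C_0\eps/\sqrt{C_1}$. For a large absolute $C_1$ their sum is at most $\eps/8$. While \eqref{eq:goal} holds, a step changes $\tilde a(A;\gamma)$ by at most $2\eps_n\norm\gamma_D$. By induction \eqref{eq:goal} holds throughout, and the procedure ends with at most $C_1V/\eps^2$ factors.
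\end{proof}

\section{ACDEC}\label{sec:acdec}

By Lemma \ref{lem:limit}, the ACDEC is given by $p_k(\gamma):=p(\set{S:\abs S=k};\gamma)$, $k\in[d]$. We define $a_k(\gamma)$ in the same way. The Kolmogorov distance and the total variation distance between two ACDECs are
\[
\max_{l\in[d]}\Big|\sum_{k\ge l}(\tilde p_k(\gamma)-p_k(\gamma))\Big|\qquad\text{and}\qquad\max_{T\subset[d]}\Big|\sum_{k\in T}(\tilde p_k(\gamma)-p_k(\gamma))\Big|.
\]
Let $n_{\rm Kol}(d,\eps)$ and $n_{\rm TV}(d,\eps)$ be the smallest $n$ such that every $D$-norm on $\R^d$ admits an $n$-factor $D$-norm for which the respective distance is at most $\eps$ for all nonzero $\gamma\ge0$. Define $n^=_{\rm Kol}(d,\eps)$ and $n^=_{\rm TV}(d,\eps)$ by requiring this only for nonzero $\gamma\in\set{0,1}^d$.

In this section $\eps_0>0$ is a sufficiently small absolute constant. Our first lower bound is a reduction to the known fact that sparse graphs cannot imitate all cuts of a dense one; compare \citet{Alon} and \citet{AKW}. We include the short argument.

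\begin{prop}\label{prop:pairs}
Let $\eps\le\eps_0$ and $d\ge\eps^{-2}$. Then $n^=_{\rm Kol}(d,\eps)\ge d/(C\eps^2)$.
\end{prop}

\begin{proof}
Take the generator $Z=(d/2)1_S$, where $S$ has the uniform distribution $w_0$ on the pairs in $[d]$. Suppose that an $n$-factor $D$-norm achieves the accuracy $\eps$, and put $\mu:=\tilde p(\cdot\,;1_{[d]})$. Then $\mu(\abs S=2)\ge1-2\eps$. Let $w$ be $\mu$ conditioned on $\abs S=2$. The level sets of a factor are nested, so $w$ charges at most $n$ pairs.

Write $w[K]$ for the mass of the pairs contained in $K$. For $K\ne\emptyset$,
\[
\pi_K:=p_2(1_K)=\frac{w_0[K]}{1-w_0[K^c]}=\frac{\abs K-1}{2d-\abs K-1}.
\]
The assumption gives $\abs{\mu(\abs{S\cap K}\ge2)-\pi_K\mu(S\cap K\neq\emptyset)}\le\eps$. Hence $Q(K):=w[K]-w_0[K]$ satisfies $\abs{Q(K)+\pi_KQ(K^c)}\le5\eps$. For proper nonempty $K$ we have $\pi_K\pi_{K^c}\le1/3$. Combining the inequalities for $K$ and $K^c$, we get $\abs{Q(K)}\le15\eps$. This is trivially true for $\emptyset$ and $[d]$ as well.

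Let $B$ be the symmetric matrix with entries $w(\set{i,i'})-w_0(\set{i,i'})$ and zero diagonal. Then $1_K^\top B1_K=2Q(K)$, and $1_K^\top B1_{K'}=Q(K\cup K')-Q(K)-Q(K')$ for disjoint $K,K'$. It follows that $\abs{x^\top By}\le C\eps$ for all sign vectors $x,y$, that is, $\norm{By}_1\le C\eps$. Averaging over $y$, Khintchine's inequality gives $\sum_i\norm{B_i}_2\le C\eps$ for the rows $B_i$.

The choice $y=1_{[d]}$ shows that, for at least $3d/4$ indices $i$, the pairs containing $i$ have $w$-mass at least $1/d$. Also, at least $3d/4$ indices lie in at most $8n/d$ charged pairs. Suppose that $n\le d(d-1)/32$. For an index with both properties, the entries of $B_i$ on the charged pairs sum to at least $1/(2d)$. Hence $\norm{B_i}_2\ge(2d)^{-1}\sqrt{d/(8n)}$. Summation over these indices gives $\sqrt{d/n}\le C\eps$. If $n>d(d-1)/32$, the assertion follows from $d\ge\eps^{-2}$.
\end{proof}

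The second lower bound exploits different margins. A single $\gamma_i$ can carry a number of digits of order $\log d$. We construct factors for which the parity of the exceedance count reads off any prescribed digit. This needs many substitutes for the component $i$. We obtain them from parity checks along lines in a finite plane, a device familiar from codes with disjoint recovery sets \citep{FVY}. Random labels then prevent one approximating factor from doing the work of many.

\begin{prop}\label{prop:parity}
Let $\eps\le\eps_0$, $d\ge\eps^{-4}$ and $O:=\set{S:\abs S\text{ is odd}}$. There is a $D$-norm on $\R^d$ such that every $n$-factor $D$-norm with $\abs{\tilde p(O;\gamma)-p(O;\gamma)}\le\eps$ for all nonzero $\gamma\ge0$ has $n\ge d\log d/(C\eps^2)$.
\end{prop}

\begin{proof}
We need not normalize the factors $z_j$ that we construct. Indeed, let $\rho:=\sum_jz_j$. Divide each component $c$ with $\rho_c>0$ by $\rho_c$, and add the $c$-th unit vector as a factor if $\rho_c=0$. At the margins $\rho\gamma$, the resulting $D$-norm has $a(A;\rho\gamma)=\sum_jI_A(\gamma z_j)$. An approximating model has $\tilde a(A;\rho\gamma)=\sum_wI_A(\gamma w)$, where $w$ runs through its $n$ factors multiplied by $\rho$. We work with these vectors $z_j$ and $w$.

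\smallskip\noindent\emph{Step 1: parameters and labels.}
Note that $d\ge\eps_0^{-4}$ is large. Choose a prime $b\in[\sqrt d/4,\sqrt d/2]$, let $q=8^g$ be the largest power of $8$ not exceeding $d^{1/5}$, and put
\[
R:=\lfloor(3000\eps)^{-2}\rfloor\le\sqrt d,\qquad\theta:=R^{-1/2}\in[3000\eps,6000\eps],\qquad k:=\lfloor d^{3/4}\rfloor.
\]
The factors will be indexed by $j=(i,l,r)$ with $i\in\mathbb Z_b^2$, $0\le l<g$ and $r\in[R]$. Their number $\nu=b^2gR$ satisfies $d\log d/(C\eps^2)\le\nu\le d^2$.

Choose \emph{labels} $\ell_j\subset[b^2]$ such that, for every nonempty set of at most $k$ indices, the symmetric difference of their labels has at least $b^2/4$ elements. Independent uniform subsets have this property with positive probability, by Hoeffding's inequality and $(\nu+1)^ke^{-b^2/8}<1$.

\smallskip\noindent\emph{Step 2: components and margins.}
Consider the $2qb$ lines $\lambda$ in $\mathbb Z_b^2$ with slopes $0,\dots,2q-1$. We use four kinds of components:
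\begin{itemize}
\item the \emph{points} $i\in\mathbb Z_b^2$;
\item a \emph{check} $(\lambda,a)$ for each of these lines and each integer $1\le a<q$;
\item the \emph{switches} $h\in[b^2]$;
\item $2q+1$ \emph{references}.
\end{itemize}
Their total number is at most $d$. Remaining components get zero weights.

Given binary digits $\xi_{il}$ and $\zeta_h$, put $x_i:=\sum_{l<g}\xi_{il}8^l<q$ for points and $x_h:=q\zeta_h$ for switches. Put $x_{(\lambda,a)}:=a$ if an odd number of points $i\in\lambda$ have $x_i=a$, and $x_{(\lambda,a)}:=0$ otherwise. All other components $c$ have $x_c:=0$. We use only the margins $\gamma_c:=2^{x_c/q}\in[1,2]$. Write
\[
\chi_{il}:=(-1)^{\xi_{il}},\qquad\sigma_\Lambda:=(-1)^{\sum_{h\in\Lambda}\zeta_h},\qquad\sigma_j:=\sigma_{\ell_j}.
\]

Let $\bar\lambda$ consist of the points and the checks of $\lambda$. Every positive value of $x$ occurs an even number of times in $\bar\lambda$. So does $0$, because $\abs{\bar\lambda}=b+q-1$ is even. For $i\in\lambda$ and every real $u$ we thus have
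\begin{equation}\label{eq:copy}
\abs{\set{c\in\bar\lambda\setminus\set i:x_c>u}}\equiv1(x_i>u)\pmod2.
\end{equation}
For the $2q$ lines through $i$, the sets $\bar\lambda\setminus\set i$ are disjoint.

\smallskip\noindent\emph{Step 3: the factors.}
Let $j=(i,l,r)$. Consider the integers $\beta\in[-q,q-1]$ for which $8^l$ divides $\beta+1$. Assign to each of them its own line $\lambda$ through $i$ and its own reference. In $z_j$, give the weight $2^{-\beta/q}$ to this reference and to all of $\bar\lambda\setminus\set i$. Give the weight $1$ to the switches in $\ell_j$, the weight $4$ to one further reference, and $0$ to all other components. Then $\norm{\gamma z_j}_\infty=4$.

For $t\notin[1,2)$, the parity of $\abs{S(\gamma z_j,t)}$ depends on $\gamma$ only through $x_i$, by \eqref{eq:copy}. For $t\in[1,2)$ put $u=u(t):=\lfloor q\log_2t\rfloor$. A component $c$ assigned to $\beta$ exceeds $t$ if and only if $x_c>u+\beta$. For an integer $0\le x<q$, the number of our $\beta$ with $x>u+\beta$ is $\lfloor(x-u)/8^l\rfloor+q/8^l$. With $x':=\sum_{l'<l}\xi_{il'}8^{l'}$, we obtain from \eqref{eq:copy}
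\[
(-1)^{\abs{S(\gamma z_j,t)}}=-\sigma_j\chi_{il}\,(-1)^{\lfloor(x'-u)/8^l\rfloor-\lfloor-u/8^l\rfloor}.
\]
Since $x'<8^l/7$, the two integer parts differ for at most $q/7$ values of $u$. Each value corresponds to an interval of $t$ of length at most $2/q$. The probability of $O$ is therefore
\begin{equation}\label{eq:target}
p=\frac1\nu\sum_j\frac{I_O(\gamma z_j)}4=\frac1\nu\sum_{j=(i,l,r)}\big(e_j(x_i)+\sigma_j\chi_{il}f_{il}\big).
\end{equation}
Here the $e_j$ are fixed functions, $f_{il}$ depends only on the digits $\xi_{il'}$ with $l'<l$, and $f_{il}\ge\frac18(1-\frac47)=\frac3{56}$.

\smallskip\noindent\emph{Step 4: two random choices of margins.}
Suppose that a model with $n\le\nu/18$ factors $w$ achieves the accuracy $\eps$. The switches that affect $S(\gamma w,t)$ form the set
\[
\Lambda(w,t):=\set{h:w_h\le t<2w_h}.
\]
As $t$ grows, each switch enters and leaves this set at most once. Distinct labels differ in at least $b^2/4$ switches, so $\Lambda(w,\cdot)$ passes through at most $9$ labels. Call $j$ \emph{unused} if $\ell_j\ne\Lambda(w,t)$ for all $w$ and $t$. At least $\nu/2$ indices are unused. Let $U_{il}$ be the set of unused indices of the form $(i,l,r)$.

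Define two probability laws $P_+$ and $P_-$ as follows. The vector $\zeta$ is uniform. Given $\zeta$, the digits $\xi_{il}$ are independent with
\[
E_\pm(\chi_{il}\mid\zeta)=\pm\frac12\sin\Big(\theta\sum_{j\in U_{il}}\sigma_j\Big).
\]
Write $\Delta:=E_+-E_-$ and $\mu_\pm:=E_\pm(p)$.

By the choice of the labels, any $k$ of the $\sigma_j$ are independent fair signs, and $2gR\le k$. Hence the groups $(\chi_{il},(\sigma_{(i,l,r)})_r)$ belonging to one or two points $i$ are independent, and each $\chi_{il}$ is a fair sign. In particular, $e_j(x_i)$ and $f_{il}$ have the same distributions under both laws, and $f_{il}$ is independent of $\sigma_j\chi_{il}$. For used $j$ we have $E_\pm(\sigma_j\chi_{il})=0$. For $j\in U_{il}$,
\[
\Delta(\sigma_j\chi_{il})=\sin\theta\,(\cos\theta)^{\abs{U_{il}}-1}\ge\theta/4.
\]
Moreover, \eqref{eq:target} is an average of $b^2$ pairwise independent variables in $[0,1]$, one for each point. We conclude that
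\begin{equation}\label{eq:gap}
\mu_+-\mu_-\ge\frac12\cdot\frac\theta4\cdot\frac3{56}\ge\frac\theta{150},\qquad E_\pm\abs{p-\mu_\pm}\le\frac1b\le\eps.
\end{equation}

\smallskip\noindent\emph{Step 5: the approximating model hardly distinguishes the two laws.}
Fix $w$, $t$ and a set $B$ of components. Put $\varphi_B:=(-1)^{\abs{S(\gamma w,t)\cap B}}$ and $\Lambda:=\Lambda(w,t)\cap B$. We claim that
\begin{equation}\label{eq:claim}
\abs{\Delta\varphi_B}\le2\theta^2\qquad\text{unless $\Lambda$ is the label of an unused index.}
\end{equation}
A check $(\lambda,a)$ contributes to $\varphi_B$ either a constant sign or the sign $\pm\prod_{i\in\lambda}(-1)^{1(x_i=a)}$. Therefore
\[
\varphi_B=\sigma_\Lambda\prod_{i\in\mathbb Z_b^2}\psi_i,
\]
where $\psi_i$ is a $\set{-1,1}$-valued function of the digits $(\xi_{il})_{l<g}$. Let $I$ be the set of points for which $\psi_i$ is not constant.

Given $\zeta$, every digit string of a point has probability at least $4^{-g}\ge1/q$. Thus $\abs{E_\pm(\psi_i\mid\zeta)}\le1-2/q$ for $i\in I$. If $\abs I\ge q\log(1/\theta)$, then $\abs{E_\pm\varphi_B}\le\theta^2$ and \eqref{eq:claim} follows.

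Otherwise, at most $q\log(1/\theta)gR\le k$ indices $j$ belong to points of $I$. Expand $\prod_i\psi_i$ as a multilinear polynomial in the $\chi_{il}$, $i\in I$. Its coefficients have modulus at most $1$. The sine in the definition of $P_\pm$ is the imaginary part of $\prod_{j\in U_{il}}(\cos\theta+\sqrt{-1}\,\sigma_j\sin\theta)$. It is therefore a polynomial in the $\sigma_j$ without constant term, whose coefficients of degree $u$ have modulus at most $\theta^u$. As the sets $U_{il}$ are disjoint, we get
\[
E_\pm\Big(\prod_i\psi_i\Bigm|\zeta\Big)=\sum_W\alpha_W^\pm\prod_{j\in W}\sigma_j,\qquad\abs{\alpha_W^\pm}\le\theta^{\abs W},\quad\alpha_\emptyset^+=\alpha_\emptyset^-.
\]
Here $W$ runs through the sets of unused indices belonging to points of $I$. After multiplication by $\sigma_\Lambda$ and averaging over $\zeta$, only those $W$ remain whose labels have symmetric difference $\Lambda$. There is at most one such $W$, by the choice of the labels, and by assumption it is not a singleton. This proves \eqref{eq:claim}.

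Put $M:=\sum_w\norm w_\infty>0$, $Y:=\sum_wI_O(\gamma w)$ and $Y_0:=\sum_w\norm{\gamma w}_\infty\in[M,2M]$. We have
\[
Y=\sum_w\int_0^{2\norm w_\infty}\frac{1-\varphi_{[d]}}2\,dt,\qquad Y_0=\sum_w\int_0^{2\norm w_\infty}\Big(1-2^{-d}\sum_{B\subset[d]}\varphi_B\Big)dt.
\]
The exception in \eqref{eq:claim} never occurs for $B=[d]$. It occurs for a fraction of at most $\nu2^{-b^2/4}\le\theta^2/2$ of all $B$, because $B$ must then contain a label. Consequently,
\[
\abs{\Delta Y}\le2M\theta^2,\qquad\abs{\Delta Y_0}\le6M\theta^2.
\]

\smallskip\noindent\emph{Step 6: conclusion.}
The assumed accuracy means that $\abs{Y-pY_0}\le\eps Y_0$. With \eqref{eq:gap} this gives $\abs{E_\pm Y-\mu_\pm E_\pm Y_0}\le4M\eps$. Hence
\[
\frac{M\theta}{150}\le(\mu_+-\mu_-)E_-Y_0\le\abs{\Delta Y}+\abs{\Delta Y_0}+8M\eps\le8M\theta^2+\frac{M\theta}{375}.
\]
This forces $\theta\ge1/2000$, which is false for small $\eps_0$. Thus $n>\nu/18$.
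\end{proof}

Combining these bounds with Theorem \ref{th:reduction}, we arrive at our main result.

\begin{thm}[Number of factors]\label{th:acdec}
For $0<\eps\le\eps_0$ and $d\ge\eps^{-4}$ we have, up to absolute constants,
\[
n^=_{\rm Kol}(d,\eps)\asymp n^=_{\rm TV}(d,\eps)\asymp n_{\rm Kol}(d,\eps)\asymp\frac d{\eps^2},\qquad n_{\rm TV}(d,\eps)\asymp\frac{d\log d}{\eps^2}.
\]
The upper bounds hold for all $d\ge2$ and $\eps\in(0,1)$.
\end{thm}

\begin{proof}
The events $\set{S:\abs S\in T}$, $T\subset[d]$, have local dimension at most $1$, since shattered sets must be nonempty and have distinct cardinalities. The events $\set{S:\abs S\ge l}$ are increasing. The upper bounds thus follow from Theorem \ref{th:reduction} and $FI^*\le d$. As $n^=_{\rm Kol}$ is the smallest of the four numbers, Propositions \ref{prop:pairs} and \ref{prop:parity} give the lower bounds.
\end{proof}

\section{The Fragility Index}\label{sec:fi}

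The logarithm in Theorem \ref{th:acdec} can be needed only for systems that are very fragile under some margins. Write $FI(\gamma)=\norm\gamma_1/\norm\gamma_D$.

\begin{cor}\label{cor:fi}
For every $D$-norm on $\R^d$ and every $\eps\in(0,1)$ there is an $n$-factor $D$-norm with
\[
n\le Cd\log(2FI^*)/\eps^2
\]
such that, for all nonzero $\gamma\ge0$, the two ACDECs have total variation distance at most $\eps$ and $\abs{\widetilde{FI}(\gamma)/FI(\gamma)-1}\le\eps$.
\end{cor}

\begin{proof}
Apply Theorem \ref{th:reduction}(iii), with $\eps/2$, to the events $\set{S:\abs S\in T}$. Note that $\widetilde{FI}(\gamma)/FI(\gamma)=\norm\gamma_D/\norm\gamma_{\tilde D}$.
\end{proof}

\begin{exam}[Portfolio losses]
Suppose that an exceedance of $X_i$ causes the loss $c_i\ge0$. The events $\set{S\in\Omega:\sum_{i\in S}c_i>x}$ are increasing. On the subsets of $B$ they are traces of halfspaces in $\R^B$, so their local dimension is at most $2$. By Theorem \ref{th:reduction}(i), one model with at most $Cd/\eps^2$ factors reproduces
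\[
\lim_sP\Big(\sum_{i=1}^dc_i1(X_i>s)>x\Bigm|N_s>0\Big)
\]
within $\eps$, simultaneously for all exposures $c\ge0$, all levels $x$ and all margins satisfying \eqref{eq:C}. It can be chosen to reproduce the FI with relative error $\eps$ as well. By Proposition \ref{prop:pairs}, this order is optimal for $\eps\le\eps_0$ and $d\ge\eps^{-2}$.
\end{exam}

\section{The Extended Fragility Index}\label{sec:efi}

The extended FI of order $m$ is
\[
FI(m;\gamma)=\frac{\sum_{k\ge m}ka_k(\gamma)}{\sum_{k\ge m}a_k(\gamma)},
\]
whenever the denominator is positive. \citet[Section 4]{FT} characterize when it vanishes. The next result shows that the preceding bounds depend on conditioning on a single exceedance.

\begin{prop}
Let $m\ge2$, $d=m+2$ and $n\ge1$. There is a $D$-norm on $\R^d$, with $FI(m;\gamma)$ defined for all $\gamma>0$, that has the following property. For every $n$-factor $D$-norm there is $\gamma>0$ at which $\widetilde{FI}(m;\gamma)$ is undefined or differs from $FI(m;\gamma)$ by at least $1/4$.
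\end{prop}

\begin{proof}
As in the proof of Proposition \ref{prop:parity}, we may ignore the normalization. For a large integer $J$ take the factors
\[
z_0=(1,1,0,1,\dots,1),\qquad z_j=(0,0,2^j,2^{-j},\dots,2^{-j}),\quad1\le j\le J.
\]
Consider $\gamma=(y,y,u^2,1,\dots,1)$ with $u=2^{-h}$, an integer $4\le h\le J$, and $y\in\set{u/3,9u}$. Then
\[
a_m=u\sum_{j=1}^J2^{-\abs{j-h}}\in[u,3u],\qquad a_{m+1}=y,\qquad a_{m+2}=0.
\]
Thus $FI(m;\gamma)\ge m+3/4$ for $y=9u$, and $FI(m;\gamma)\le m+1/4$ for $y=u/3$.

Suppose that a model with $n$ factors $w$ has an error below $1/4$ at all these points. Then $F:=\sum_{k\ge m}(k-m-\frac12)\tilde a_k$ is positive for $y=9u$ and negative for $y=u/3$. Each $\tilde a_k$ is a sum of differences of order statistics of the vectors $\gamma w$. Hence $F=\alpha+\beta y+\delta u^2$, with coefficients that depend only on the orderings of the entries of these vectors.

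The orderings are determined by at most $nd^2$ comparisons of $y$, $u^2$ or $u^2/y$ with constants. For each comparison there is a block of at most $5$ consecutive values of $h$ such that, on either side of the block, the outcome depends neither on $h$ nor on the choice of $y$. If $J$ is large in terms of $n$ and $d$, there are therefore $13$ consecutive values of $h$ on which $\alpha,\beta,\delta$ are constant and the same for both choices of $y$.

The signs of $F$ then give $\beta>0$ and, for these $h$,
\[
\varphi(u):=-(\alpha/u+\delta u)/\beta\in(1/3,9).
\]
At the middle value we obtain $18>\varphi(64u)+\varphi(u/64)=(64+\frac1{64})\varphi(u)>21$, a contradiction.
\end{proof}

\section{Exceedance Cluster Lengths}\label{sec:clusters}

If the index $i$ denotes time, an exceedance cluster is a maximal run of consecutive integers in $S_s$. \citet[Section 5]{FT} study the run that follows an exceedance at a given time. Theorem \ref{th:reduction} applies to cluster statistics of the whole observation window, conditional on $N_s>0$.

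\begin{cor}
Let $\norm\cdot_D$ be a $D$-norm on $\R^d$ and $\eps\in(0,1)$. The following limit distributions given $N_s>0$ are reproduced within $\eps$ by an $n$-factor $D$-norm, simultaneously for all nonzero $\gamma\ge0$:
\begin{itemize}
\item[(i)] that of the length of the longest cluster, in Kolmogorov distance, with $n\le Cd/\eps^2$;
\item[(ii)] that of the length of the longest cluster, or that of the number of clusters, in total variation, with $n\le Cd\log(2FI^*)/\eps^2$.
\end{itemize}
If only $\gamma\in\set{0,1}^d$ is considered, then $n\le Cd/\eps^2$ suffices in {\rm(ii)}.
\end{cor}

\begin{proof}
On the nonempty subsets of $B$, either statistic takes values in $\set{1,\dots,\abs B}$. The events determined by it thus have local dimension at most $1$. The length of the longest cluster is an increasing function of the exceedance set. The three assertions now follow from parts (i), (iii) and (ii) of Theorem \ref{th:reduction}, respectively.
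\end{proof}

\end{document}
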